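# Universality of Residual Generators without Jacobians

Claude

*Autonomous unpublished manuscript*

## Abstract

The main theorem of *Universal Neural Optimal Transport* (Geuter et al., 2025) says that a residual generator with Gaussian input has positive density on the whole non-negative orthant, with an explicit lower bound. Its proof estimates a Jacobian determinant and changes variables. We give a proof of a few lines that takes no derivative of the network. A fixed point supplies a latent vector for each target, and the Lipschitz bound sends a ball around that vector into a ball around the target. Comparing the two volumes gives the bound with its optimal constant. The argument holds at every point, covers non-smooth networks, and passes through the final ReLU unchanged. It also gives the version for deep networks, and it removes the contraction hypothesis when the residual branch is bounded.

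## 1. Introduction

A neural solver for optimal transport that is meant to work across datasets must be trained on a sufficiently rich family of measures. Geuter et al. (2025) produce such measures with a generator network, which they analyze in the form

$$
G(\boldsymbol z)=\operatorname{ReLU}\big(\tilde G(\boldsymbol z)\big),\qquad \tilde G(\boldsymbol z)=\operatorname{NN}(\boldsymbol z)+\lambda \boldsymbol z,\qquad \boldsymbol z\sim\mathcal N(0,I_d). \tag{1}
$$

Here $\operatorname{NN}:\mathbb R^d\to\mathbb R^d$ has Lipschitz constant $L<\lambda$. Their Theorem 3 states that $\tilde G$ is invertible, and that the output density at any non-negative $\boldsymbol x$ is at least $(L+\lambda)^{-d}$ times the Gaussian density at $\tilde G^{-1}(\boldsymbol x)$. This is the sense in which the generator is *universal*.

The original proof computes the density of $\tilde G(\boldsymbol z)$ and then estimates it. It uses the Lipschitz constant of $\tilde G^{-1}$ to show that the Jacobian is non-singular, and applies the inverse function theorem. It then bounds the determinant by Hadamard's inequality, changes variables, and transfers the result from $\tilde G$ to $G$. Throughout, $\tilde G$ is treated as differentiable everywhere. Under the stated Lipschitz hypothesis, this route also needs Rademacher's theorem and the change of variables formula for Lipschitz maps.

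For a lower bound, the exact density is unnecessary. It suffices to exhibit enough latent vectors whose outputs are close to $\boldsymbol x$, and one ball provides them. The ball inclusion is elementary, and Verine et al. (2022) used it to study the limitations of normalizing flows (Section 5). We observe that letting the radius shrink replaces the entire Jacobian computation, with no loss in the constant.

**In this note, we:**

- prove the theorem using only the contraction principle and the scaling of the volume of a ball (Theorem 1);
- show that the bound also holds for the measure of Borel sets and for Radon–Nikodym derivatives, without Vitali's theorem or any differentiation theorem (Proposition 2);
- apply the same inequality to deep residual networks (Corollary 3) and to bounded residual branches with arbitrary Lipschitz constant (Corollary 4).

## 2. Background

**Notation.** Norms and Lipschitz constants are Euclidean. The open ball $B(\boldsymbol x,r)\subset\mathbb R^d$ has volume $v_r=r^dv_1$. The standard Gaussian measure is $\gamma$, and its density is $\varphi=\mathcal N(\cdot\,|\,0,I)$. The pushforward of $\gamma$ under $F$ is $F_\#\gamma=\gamma\circ F^{-1}$. The map ReLU takes the positive part of each coordinate. It is $1$-Lipschitz and fixes every point of $\mathbb R^d_{\ge0}$.

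**Contractions.** Banach's fixed point theorem says that a map $\mathbb R^d\to\mathbb R^d$ with Lipschitz constant less than $1$ has exactly one fixed point.

**Density at a Point.** The theorem concerns *every* point of the closed orthant. A Radon–Nikodym derivative is defined only almost everywhere, and $G_\#\gamma$ has an atom at the origin (Section 4). We therefore use the usual pointwise notion, mass per unit volume. For a Borel probability measure $\mu$, set

$$
\rho_\mu(\boldsymbol x)=\liminf_{r\downarrow0}\frac{\mu(B(\boldsymbol x,r))}{v_r}\in[0,\infty]. \tag{2}
$$

If $\mu$ has a Lebesgue density near $\boldsymbol x$ that is continuous at $\boldsymbol x$, then (2) is its value there. In particular, for a $C^1$ network and $\mu=\tilde G_\#\gamma$, (2) is the function computed by Geuter et al. Proposition 2 shows that this choice of definition does not weaken the result.

## 3. Universality from Small Balls

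We first state the theorem and then turn to its extensions. Complete proofs are in Appendix A.

### 3.1 The Density Bound

**Theorem 1** (Geuter et al., 2025, Theorem 3). *Let $G$ and $\tilde G$ be as in (1), with $\operatorname{Lip}(\operatorname{NN})=L<\lambda$. Both maps are $(L+\lambda)$-Lipschitz, $\tilde G$ is a bijection of $\mathbb R^d$, and every $\boldsymbol x\in\mathbb R^d_{\ge0}$ satisfies*

$$
\rho_{G_\#\gamma}(\boldsymbol x)\ \ge\ p(\boldsymbol x):=\frac{\varphi\big(\tilde G^{-1}(\boldsymbol x)\big)}{(L+\lambda)^d}\ >\ 0 .
$$

This differs from the printed statement in two ways. The assumption $\lambda\le1$ is dropped, since it is never used. The Lipschitz bound is printed there with a strict inequality, which fails in general (Section 4). We state the non-strict bound, which is also the one that the original proof establishes.

The density bound comes from one observation. If $F:\mathbb R^d\to\mathbb R^d$ is $M$-Lipschitz with $M>0$, it maps $B(\boldsymbol z,r/M)$ into $B(F(\boldsymbol z),r)$. The second ball receives all the Gaussian mass of the first and has $M^d$ times its volume. Letting $r\downarrow0$ gives

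$$
\rho_{F_\#\gamma}\big(F(\boldsymbol z)\big)\ \ge\ M^{-d}\varphi(\boldsymbol z)\qquad\text{for all }\boldsymbol z\in\mathbb R^d. \tag{3}
$$

Since $F$ need not be injective or smooth, we can take $F=G$, with the ReLU included.

The next proposition gives the other standard readings of a density bound.

**Proposition 2.** *In the setting of Theorem 1, every Borel set $A\subset\mathbb R^d_{\ge0}$ satisfies*

$$
G_\#\gamma(A)\ge\int_A p(\boldsymbol x)\,\mathrm d\boldsymbol x .
$$

*On the open orthant $\mathbb R^d_{>0}$, the measure $G_\#\gamma$ is absolutely continuous. Every version of its Lebesgue density there is at least $p$ almost everywhere, and some version is at least $p$ everywhere.*

### 3.2 Deep and Non-Contractive Generators

Inequality (3) depends only on the overall Lipschitz constant, so it applies to a deep network in one step.

**Corollary 3** (Geuter et al., 2025, Corollary 4). *Let $F=\tilde G_1\circ\dots\circ\tilde G_R$, where $\tilde G_i(\boldsymbol z)=\operatorname{NN}_i(\boldsymbol z)+\lambda\boldsymbol z$ and $\operatorname{Lip}(\operatorname{NN}_i)\le L<\lambda$. Then*

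$$
\rho_{F_\#\gamma}(\boldsymbol x)\ge (L+\lambda)^{-Rd}\,\varphi\big(F^{-1}(\boldsymbol x)\big)\qquad\text{for all }\boldsymbol x\in\mathbb R^d .
$$

*The same lower bound holds for $(\operatorname{ReLU}\circ F)_\#\gamma$ at all $\boldsymbol x\in\mathbb R^d_{\ge0}$.*

The hypothesis $L<\lambda$ enters the density bound only by providing a preimage. Geuter et al. report that enforcing it harms training. Their residual branch ends in a sigmoid and is therefore bounded, which also guarantees a preimage.

**Corollary 4.** *In (1), let $\lambda>0$, let $\operatorname{NN}$ have any finite Lipschitz constant $L$, and suppose $\|\operatorname{NN}\|\le C$ on $\mathbb R^d$. Then every $\boldsymbol x\in\mathbb R^d_{\ge0}$ satisfies*

$$
\rho_{G_\#\gamma}(\boldsymbol x)\ \ge\ \frac{1}{(2\pi)^{d/2}(L+\lambda)^{d}}\exp\left(-\frac{(\|\boldsymbol x\|+C)^2}{2\lambda^2}\right).
$$

## 4. Examples

**The Constants Are Optimal.** Take $\operatorname{NN}(\boldsymbol z)=L\boldsymbol z$. Then $G=(L+\lambda)\operatorname{ReLU}$ has Lipschitz constant exactly $L+\lambda$. On the open orthant, $G_\#\gamma$ agrees with $\mathcal N(0,(L+\lambda)^2I)$, whose density is exactly $p$.

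**The Output Has an Atom.** Under the hypotheses of Theorem 1, the set $\tilde G^{-1}((-\infty,0)^d)$ is open and non-empty, and $G$ maps it to $\boldsymbol 0$. Hence $G_\#\gamma(\{\boldsymbol 0\})>0$, and absolute continuity cannot extend to the closed orthant.

**The Jacobian May Not Exist.** Take $d=1$ and $\operatorname{NN}(z)=1+L|z|$ with $0<L<\lambda$. Then $\tilde G$ has a kink at $0$. At $x=1$, the output density jumps from $\varphi(0)/(\lambda-L)$ to $\varphi(0)/(\lambda+L)$. The Jacobian formula is undefined there, while (2) is the mean of these two values and satisfies the bound.

## 5. Related Work

**Invertible Residual Networks.** Inverting a contractive perturbation of the identity with Banach's theorem is classical. Behrmann et al. (2019) applied it to residual networks, and Geuter et al. cite their result. The invertibility step in our proof is that same argument, written out.

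**Determinant Bounds.** Behrmann et al. (2019, Section 3.1) and Verine et al. (2022, Section 2.2) bound Jacobian determinants in terms of Lipschitz constants. Quoting these bounds shortens the original proof. The shortened proof still rests on the change of variables formula, and for general Lipschitz networks on Rademacher's theorem (see Fremlin, §§262–263). It also applies only to $\tilde G$, so the ReLU needs a separate step.

**Volumes of Lipschitz Images.** One could avoid derivatives by citing the classical inequality $\operatorname{vol}(F(E))\le M^d\operatorname{vol}(E)$ for $M$-Lipschitz maps. This is essentially the desired bound with Lebesgue measure in place of $\gamma$, so the work moves into the citation. Its sharp constant is usually obtained from Vitali's covering theorem or by comparing Lebesgue and Hausdorff measure (see Fremlin, Chapter 26). Our proof only needs the volume of a ball.

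**Masses of Balls.** The closest earlier argument that we know is that of Verine et al. (2022, Section 3.2). For a bi-Lipschitz flow, they use the same ball inclusion to bound from below the mass of balls centered at the image of the Gaussian mode. From this they deduce lower bounds on the approximation error in total variation. We use the inclusion at every center, for a non-invertible map, and in the limit of small radius. The inequality $\int_A\rho_\mu\le\mu(A)$ behind Proposition 2 is also classical (Mattila, 1995, Chapter 2). We prove it by the Fatou argument commonly used for monotone functions (Royden & Fitzpatrick, 2010, Section 6.2).

## 6. Discussion

The universality theorem follows from two properties of the generator: it reaches every non-negative vector, and it is Lipschitz. The ingredients are all classical, and the gain lies in what can be omitted. The proof of Theorem 1 uses no regularity of the inverse, no differentiability, no determinant inequality and no change of variables formula.

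Like the original theorem, our results assume that the latent and output dimensions agree. The generator implemented by Geuter et al. has a smaller latent dimension. Corollary 4 removes the restriction on the Lipschitz constant, but it does not address this difference.

## References

Behrmann, J., Grathwohl, W., Chen, R. T. Q., Duvenaud, D., and Jacobsen, J.-H. Invertible residual networks. *ICML*, 2019. arXiv:1811.00995.

Fremlin, D. H. *Measure Theory*, Volume 2, Chapter 26: Change of variable in the integral. Torres Fremlin.

Geuter, J., Kornhardt, G., Tomasson, I., and Laschos, V. Universal neural optimal transport. *ICML*, 2025. arXiv:2212.00133, first posted in December 2022. Theorem numbers refer to the ICML version.

Mattila, P. *Geometry of Sets and Measures in Euclidean Spaces*. Cambridge University Press, 1995.

Royden, H. L. and Fitzpatrick, P. M. *Real Analysis*, 4th edition. Pearson, 2010.

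Verine, A., Negrevergne, B., Chevaleyre, Y., and Rossi, F. On the expressivity of bi-Lipschitz normalizing flows. *ACML*, 2022. arXiv:2107.07232.

## Appendix A. Proofs

We recall the main theorem and prove it first. Its proof does not depend on anything that follows it.

**Theorem 1.** *If $\operatorname{Lip}(\operatorname{NN})=L<\lambda$, then $G$ and $\tilde G$ are $(L+\lambda)$-Lipschitz, $\tilde G$ is bijective, and $\rho_{G_\#\gamma}(\boldsymbol x)\ge(L+\lambda)^{-d}\varphi(\tilde G^{-1}(\boldsymbol x))$ for all $\boldsymbol x\in\mathbb R^d_{\ge0}$.*

*Proof.* Put $M=L+\lambda$. The map $\tilde G$ is $M$-Lipschitz by the triangle inequality, and so is $G$, because ReLU is $1$-Lipschitz. The equation $\tilde G(\boldsymbol z)=\boldsymbol x$ says that $\boldsymbol z$ is a fixed point of $\boldsymbol w\mapsto(\boldsymbol x-\operatorname{NN}(\boldsymbol w))/\lambda$. This map has Lipschitz constant $L/\lambda<1$, so there is exactly one solution for each $\boldsymbol x$, and $\tilde G$ is bijective.

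Let $\boldsymbol x\in\mathbb R^d_{\ge0}$ and $\boldsymbol z=\tilde G^{-1}(\boldsymbol x)$. Then $G(\boldsymbol z)=\operatorname{ReLU}(\boldsymbol x)=\boldsymbol x$, so $G$ maps $B(\boldsymbol z,r/M)$ into $B(\boldsymbol x,r)$. Since $v_r=M^dv_{r/M}$ and $\varphi$ is continuous,

$$
\frac{G_\#\gamma\big(B(\boldsymbol x,r)\big)}{v_r}\ \ge\ \frac1{M^d}\cdot\frac{\gamma\big(B(\boldsymbol z,r/M)\big)}{v_{r/M}}\ \xrightarrow{\ r\downarrow0\ }\ \frac{\varphi(\boldsymbol z)}{M^d}. \qquad\blacksquare
$$

The last display uses only that $G$ is $M$-Lipschitz and that $G(\boldsymbol z)=\boldsymbol x$. It therefore proves (3) for every $M$-Lipschitz map $F$.

Next we pass from points to sets.

*Proof of Proposition 2.* Write $\mu=G_\#\gamma$ and $m=\lambda-L>0$. The triangle inequality gives $\|\tilde G(\boldsymbol z)-\tilde G(\boldsymbol z')\|\ge m\|\boldsymbol z-\boldsymbol z'\|$. Thus $\tilde G^{-1}$ is $(1/m)$-Lipschitz, and $p$ is continuous.

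Let $U\subset\mathbb R^d$ be an open set containing $A$. For each $\boldsymbol x\in A$, the ball $B(\boldsymbol x,1/n)$ lies in $U$ for all large $n$. Theorem 1 and Fatou's lemma, followed by Tonelli's theorem, give

$$
\int_Ap(\boldsymbol x)\,\mathrm d\boldsymbol x
\ \le\ \liminf_{n\to\infty}\int_{\mathbb R^d}\frac{\mu\big(U\cap B(\boldsymbol x,1/n)\big)}{v_{1/n}}\,\mathrm d\boldsymbol x
\ =\ \liminf_{n\to\infty}\int_U\frac{\operatorname{vol}B(\boldsymbol y,1/n)}{v_{1/n}}\,\mathrm d\mu(\boldsymbol y)
\ =\ \mu(U).
$$

Finite Borel measures on $\mathbb R^d$ are outer regular, so the infimum of $\mu(U)$ over these sets $U$ is $\mu(A)$. This proves the first claim.

For absolute continuity, note that $\tilde G^{-1}(B(\boldsymbol x,r))$ lies in a ball of radius $r/m$. As $\varphi\le1$, we get $\tilde G_\#\gamma(B(\boldsymbol x,r))\le m^{-d}v_r$ for all $\boldsymbol x$ and $r$. A Lebesgue null set can be covered by countably many cubes, and hence by balls, of arbitrarily small total volume. It is therefore null for $\tilde G_\#\gamma$. The measures $\mu$ and $\tilde G_\#\gamma$ agree on Borel sets $E\subset\mathbb R^d_{>0}$, because $\operatorname{ReLU}^{-1}(E)=E$. So $\mu$ has a Lebesgue density $f$ on $\mathbb R^d_{>0}$.

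The first claim, applied to $A=\{f<p\}$, shows that this set is Lebesgue null. Hence $\max(f,p)$ is a version of the density that is at least $p$ everywhere. $\blacksquare$

Both corollaries are instances of (3).

*Proof of Corollary 3.* By Theorem 1, each block is an $(L+\lambda)$-Lipschitz bijection. Thus $F$ is bijective, and both $F$ and $\operatorname{ReLU}\circ F$ are $(L+\lambda)^R$-Lipschitz. Apply (3) to these two maps at $\boldsymbol z=F^{-1}(\boldsymbol x)$. The first sends $\boldsymbol z$ to $\boldsymbol x$, and so does the second when $\boldsymbol x\in\mathbb R^d_{\ge0}$. $\blacksquare$

*Proof of Corollary 4.* We use Brouwer's theorem: a continuous map of a closed Euclidean ball into itself has a fixed point. The map $\boldsymbol w\mapsto(\boldsymbol x-\operatorname{NN}(\boldsymbol w))/\lambda$ sends all of $\mathbb R^d$ into the closed ball of radius $(\|\boldsymbol x\|+C)/\lambda$ about the origin. It therefore has a fixed point $\boldsymbol z$ in that ball, and $G(\boldsymbol z)=\operatorname{ReLU}(\boldsymbol x)=\boldsymbol x$. Apply (3) with $F=G$ and $M=L+\lambda$, and insert $\|\boldsymbol z\|\le(\|\boldsymbol x\|+C)/\lambda$ into $\varphi(\boldsymbol z)=(2\pi)^{-d/2}e^{-\|\boldsymbol z\|^2/2}$. $\blacksquare$
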